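\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Preference Cycles Break Greedy Self-Play,\\ and a Mixed Reference Makes It Near-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-play methods for Reinforcement Learning from Human Feedback (RLHF) compare two responses of the current policy and take a greedy KL-regularized step. Existing guarantees for greedy sampling with general preference classes are exponential in the inverse regularization strength. This work asks when self-play can avoid that cost, measuring regret against all policies that the base model covers. The answer depends on transitivity. Up to logarithms, the best regret of a greedy rule is $T^{1/2}$ for strongly transitive preferences that obey a triangle inequality, and $T^{2/3}$ under strong transitivity alone. With a single cycle it is $\Theta(T/\log T)$, so exponentially many comparisons are needed even with three responses and constant coverage. One change removes the obstruction: mix the base model into the reference policy with weight $1/(T+1)$ in each round. Greedy self-play then has regret $\widetilde O(\sqrt{CT\log N})$ for arbitrary preferences, where $C$ is the coverage level and $N$ is the number of candidate models. This rate is minimax optimal up to logarithms. It also holds in multi-turn problems with unknown, history-dependent dynamics, uniformly in the number of turns.
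\end{abstract}

\section{Introduction}

RLHF improves a pretrained language model using comparisons between its responses. The preferences of a population can be cyclic, so many methods treat the task as a symmetric game and solve it by self-play \citep{munos,swamy,sppo,inpo}. These methods repeat a KL-regularized policy update and use no exploration bonus.

\citet{wu} gave a theoretical basis for omitting the bonus. With KL coefficient $1/\eta$, every greedy policy is within a factor $e^\eta$ of the base policy, and they deduced a regularized regret of $e^{O(\eta)}d\log(NT)$, where $d$ is an eluder dimension. \citet{wang} later removed $d$. Two questions raised by \citet{wu} are whether the exponential factor is necessary and whether greedy sampling works in multi-turn problems.

Two limitations separate these results from self-play. First, regularization biases the win rate by an amount of order $1/\eta$, so the bounds need $e^{O(1/\varepsilon)}$ comparisons to reach accuracy $\varepsilon$. Second, one response in every comparison comes from the base model and is not charged in the regret. With reward feedback, recent work shows that on-policy updates succeed when the KL reference is reset to the current policy \citep{attias,huang}. With general preferences, \citet{nan} give an instance on which one self-play method fails, and they repair it with an adversarial explorer. It has remained unclear which property of the preferences causes failure, and how much must be added to prevent it.

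This work answers both questions when the two responses are on-policy:
\begin{center}
\textit{\textbf{Greedy self-play is only as efficient as the preferences are transitive.\\ Mixing a $1/T$ share of the base model into its reference removes this dependence.}}
\end{center}
The contributions are as follows.

$\bullet$ For a class of greedy rules that allows fixed references, reference resets and any preset KL schedule, every preference cycle forces regret $\Omega(T/\log T)$, and this is tight (Theorem~\ref{thm:cycle}). The competing response has base probability at least $1/3$, so the exponential cost is not caused by a rare competitor.

$\bullet$ Transitivity gives two polynomial rates. The best greedy rule has regret $\widetilde\Theta(T^{2/3})$ under strong transitivity (Theorem~\ref{thm:sst}), and $\widetilde\Theta(T^{1/2})$ if a triangle inequality also holds (Theorem~\ref{thm:sti}). For a fixed preference matrix without ties, greedy self-play is efficient if and only if there is no cycle (Corollary~\ref{cor:iff}).

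$\bullet$ With a mixed reference, greedy self-play attains the minimax regret $\widetilde\Theta(\sqrt{CT\log N})$ for all preferences, including multi-turn problems with unknown dynamics (Theorem~\ref{thm:mix}). The algorithm uses no confidence sets, importance weights or equilibrium solver. The bound is uniform in the number of turns and the number of responses, and involves no eluder dimension.

\section{Problem Formulation and Preliminaries}

We begin with one turn; Section~\ref{sec:mix} treats many. The prompt set $\mathcal X$ and response set $\mathcal A$ are finite but arbitrarily large, and the base policy $\pi_0$ has full support. In round $t\le T$, the learner picks a policy $\pi_t$. A prompt $x_t\sim d_0$ and two independent responses $a^1_t,a^2_t\sim\pi_t(\cdot|x_t)$ are drawn. The learner observes them and a label $y_t\sim\mathrm{Ber}(P^*(x_t,a^1_t,a^2_t))$.

\textbf{Preference model.} A general preference model is a function $P:\mathcal X\times\mathcal A^2\to[0,1]$ with $P(x,a,b)+P(x,b,a)=1$. Its \emph{margin} $A=P-1/2$ is antisymmetric. A \emph{cycle} is a triple with $A(b,a),A(c,b),A(a,c)>0$.

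\begin{assumption}\label{ass:real}
The learner knows a class $\cP$ of at most $N$ models that contains the true one.
\end{assumption}

The next conditions, when imposed, concern only the true model.

\begin{definition}[Transitivity]\label{def:trans}
Let $\kappa\ge1$. The model $P^*$ is \emph{$\kappa$-transitive} if each prompt has a total order $\succeq$ on $\mathcal A$ and numbers $S(a,b)\in[0,1/2]$, for $a\succeq b$, such that
\[
S(a,b)/\kappa\le A^*(a,b)\le S(a,b),\qquad S(a,c)\ge\max\{S(a,b),S(b,c)\}\qquad\text{for all }a\succeq b\succeq c .
\]
It is \emph{$\kappa$-metric} if, in addition, $S(a,c)\le S(a,b)+S(b,c)$ for all such triples.
\end{definition}

For $\kappa=1$, these are strong stochastic transitivity and the stochastic triangle inequality of \citet{yue}. A similar factor $\kappa$ appears in \citet{btm}. Every Bradley--Terry (BT) model is $1$-metric, whatever its reward range, because $z\mapsto(1+e^{-z})^{-1}-1/2$ is increasing and concave on $[0,\infty)$ and vanishes at $0$.

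\textbf{Learning objective.} For $C\ge1$, let $\Pi_C=\{\pi:\pi\le C\pi_0\}$ be the set of covered policies. It contains every method that selects one of $\lfloor C\rfloor$ base samples. Define
\[
\Reg_C(T)=\Big(\max_{\pi\in\Pi_C}\sum\nolimits_{t\le T}\E_{x\sim d_0}\big[P^*(x,\pi,\pi_t)-\tfrac12\big]\Big)_+ .
\]
No covered policy beats the uniform mixture of $\pi_1,\dots,\pi_T$ with probability above $1/2+\Reg_C(T)/T$. For uniform $\pi_0$ and $C=|\mathcal A|$, this is the regret of \citet{dudik} against all policies.

\textbf{Notation.} A policy in place of a response denotes an expectation, as in $P(x,a,\pi)$. We omit $x$ when it is fixed. Throughout, $T\ge3$ and $L=\log(eN)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms of $C$ and $T$ only.

\section{Properties of the Greedy Policy Class}

The empirical estimate is the likelihood-weighted average $\hat P_t=\sum_{P\in\cP}\omega_t(P)P$, where $\omega_t(P)$ is proportional to the likelihood of rounds $1,\dots,t-1$. Write $\hat A_t=\hat P_t-1/2$ and
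\[
\epsilon_t(x)=\E_{a,b\sim\pi_t(\cdot|x)}\big[(\hat P_t-P^*)(x,a,b)^2\big].
\]
A standard argument (Lemma~\ref{lem:est}) gives $\E\sum_t\E_x\epsilon_t(x)\le\frac12\log N$.

\begin{definition}[Greedy Rule]\label{def:rule}
A greedy rule plays policies that satisfy
\[
\pi_t(a|x)\propto\pi_0(a|x)\exp\Big(\sum\nolimits_{s\le t}w_{t,s}\hat P_s(x,a,\nu_{t,s})\Big).
\]
The weights $w_{t,s}\ge0$ may depend on $(T,C,N,\kappa)$, but not otherwise on the instance or the data. The opponents $\nu_{t,s}$ are arbitrary and may equal $\pi_t$. The \emph{total weight} in round $t$ is $\eta_t=\sum_sw_{t,s}$.
\end{definition}

Taking only $w_{t,t}=\eta$, with $\nu_{t,t}=\pi_t$, gives the greedy Nash policy of \citet{wu}, here used for both responses. Constant weights give reference resets, as in the idealized updates of \citet{swamy} and \citet{sppo}. Geometrically decaying weights give those of \citet{munos} and \citet{inpo}.

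The lower bounds come from a property shared by all these rules. If the estimate is a difference of rewards, they all move along one curve, and that curve can avoid a comparison altogether.

\begin{lemma}\label{lem:curve}
Fix a prompt and $v:\mathcal A\to\mathbb R$, and let $\pi^\zeta\propto\pi_0e^{\zeta v}$.

(i) If $\hat A_s(a,b)=\rho_s(v(a)-v(b))$ for all $s\le t$, then every greedy rule has $\pi_t=\pi^{\zeta_t}$, where $\zeta_t=\sum_sw_{t,s}\rho_s$.

(ii) Let $\mathcal A=\{1,2,3\}$ and $v=(0,q_1,q_1+q_2)$ with $q_1,q_2>0$. There is a $\pi_0$ with $\pi_0(1)\ge1/3$ such that
\[
\pi^\zeta(1)\pi^\zeta(3)\le T^{-2}\ \text{ for all }\zeta,\qquad
\pi^\zeta(3)\ge1-2T^{-2}\ \text{ for }\zeta\ge\frac{6\log T}{\min\{q_1,q_2\}} .
\]
\end{lemma}

\section{Greedy Self-Play}

\subsection{Algorithm Design}

All upper bounds in this section are attained by Algorithm~\ref{alg:greedy}. Its update maximizes $\hat P_t(x,\pi,\pi_t)-\gamma^{-1}\kl(\pi\|\pi_t)$ over $\pi$.

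\begin{algorithm}[h]
\caption{Greedy Self-Play}\label{alg:greedy}
\begin{algorithmic}[1]
\State \textbf{Input:} step size $\gamma\in(0,1]$, base policy $\pi_0$, class $\cP$. Set $\pi_1=\pi_0$.
\For{$t=1,\dots,T$}
\State Draw two responses from $\pi_t(\cdot|x_t)$ and observe the label.
\State Set $\pi_{t+1}(a|x)\propto\pi_t(a|x)\exp(\gamma\hat P_t(x,a,\pi_t))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

Let $Q$ be a finite margin matrix. A \emph{$Q$-instance} uses a subset of the responses of $Q$ and has true margin $\theta_xQ$ at prompt $x$, for some $\theta_x\in[0,1]$. Its base policy and the other models in $\cP$ are arbitrary. Assumption~\ref{ass:real} is in force throughout.

\begin{theorem}[General Preference Model]\label{thm:cycle}
(i) Suppose that $Q$ has a cycle. There is $c_Q>0$ such that, for all large $T$ and every greedy rule, some $Q$-instance with one prompt, at most three responses and at most two models has
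\[
\Reg_3(T)\ge c_Q\,T/\log T\qquad\text{with probability at least }1/2 .
\]
(ii) On every instance, Algorithm~\ref{alg:greedy} with $\gamma=\log T/(2T)$ satisfies
\[
\E\,\Reg_C(T)\le\frac{2T\log C}{\log T}+\log T+T^{3/4}\sqrt{C\log N}.
\]
\end{theorem}

Thus $e^{\Theta(1/\varepsilon)}$ comparisons are necessary and sufficient for a greedy rule to guarantee average regret $\varepsilon$, for fixed $C\ge3$ and $N\ge2$.

\begin{proof}[Proof sketch]
Response $2$ beats $1$, and the rare response $3$ beats $2$. The estimate extrapolates that $3$ beats $1$, which is false. By Lemma~\ref{lem:curve}, response $1$ disappears before $3$ appears, so the error is never observed. A rule can avoid $3$ only by keeping $\eta_t=O(\log T)$, and then it cannot exploit margins of order $1/\log T$. Complete proofs for this section are in Appendices~\ref{app:lower} and~\ref{app:upper}.
\end{proof}

\begin{theorem}[Transitive Preferences]\label{thm:sst}
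(i) There is $c>0$ such that, for all large $T$ and every greedy rule, some $1$-transitive instance with at most two prompts, three responses and four models has $\Reg_3(T)\ge c\,(T/\log T)^{2/3}$ with probability at least $1/2$.

(ii) If $P^*$ is $\kappa$-transitive and $\gamma^2T\le1$, then Algorithm~\ref{alg:greedy} satisfies
\[
\E\,\Reg_C(T)\le\frac{\kappa\log(e^2C)}{\gamma}+\gamma^2T^2CL\log T+1 .
\]
With a tuned step size, the regret is $\widetilde O((\kappa^2CL)^{1/3}T^{2/3})$.
\end{theorem}

\begin{theorem}[Metric Preferences, Including the BT Model]\label{thm:sti}
(i) Let $C\ge2$ be an integer, $N\ge C$, $m=\lfloor\log N/\log C\rfloor$ and $T\ge mC$. Every algorithm, greedy or not, has $\E\,\Reg_C(T)\ge\sqrt{mCT}/32$ on some BT instance.

(ii) If $P^*$ is $\kappa$-metric and $\gamma^2T\le1$, then Algorithm~\ref{alg:greedy} satisfies
\[
\E\,\Reg_C(T)\le\frac{\kappa\log(e^2C)}{\gamma}+2\kappa\gamma TCL\log T+1 .
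\]
For $\gamma=(CTL)^{-1/2}$, this is $\widetilde O(\kappa\sqrt{CTL})$.
\end{theorem}

\begin{proof}[Proof sketch]
Fix a competing response $a$. Under transitivity, the responses ranked at least as high as $a$ lose mass only through estimation and discretization error. A constant-factor loss is possible on a fraction $\widetilde O(\gamma^2TCL)$ of prompts, which gives Theorem~\ref{thm:sst}(ii). The triangle inequality makes the advantage of $a$ over $\pi_t$ nearly monotone. Little regret is then incurred even after such a loss, which gives Theorem~\ref{thm:sti}(ii). Without it, two undetectable errors can move the policy to a much worse response.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $Q$ have no zero off-diagonal entry, and fix $C\ge3$ and $N\ge2$. The best worst-case expected regret of a greedy rule over $Q$-instances is $\widetilde O(\sqrt T)$ if $Q$ has no cycle, and $\Theta(T/\log T)$ otherwise.
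\end{corollary}

\begin{proof}
A tournament without a directed triangle is a total order. Taking $S(a,b)=\theta_x\max|Q|$ for $a\ne b$ shows that every $Q$-instance is then $\kappa$-metric, where $\kappa$ is the ratio of the largest to the smallest positive margin. Apply Theorems~\ref{thm:cycle} and~\ref{thm:sti}.
\end{proof}

Ties cannot be allowed in the upper bound for Algorithm~\ref{alg:greedy}.

\begin{proposition}\label{prop:ties}
There is $c>0$ such that, for all large $T$ and every $\gamma\in(0,1]$, Algorithm~\ref{alg:greedy} has $\Reg_9(T)\ge cT/\log T$ with probability at least $1/2$ on some instance with at most four responses, at most two models and an acyclic strict preference relation.
\end{proposition}

\section{Greedy Self-Play with a Mixed Reference}\label{sec:mix}

\subsection{Algorithm Design}

We now allow $H$ turns. A trajectory is $\tau=(o_1,a_1,\dots,o_H,a_H)$, with finite alphabets and $o_1=x\sim d_0$. The history at turn $h$ is $s_h=(o_1,a_1,\dots,o_h)$. A model $M\in\cP$ consists of kernels $p_M(o_{h+1}|s_h,a_h)$ for $h<H$ and a general preference $P_M(\tau,\tau')$. The true model $M^*\in\cP$ is unknown. No Markov property is assumed.

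In each round, $\pi_t$ generates two independent trajectories from the same prompt, and they are compared. Write $\pi(\tau)=\prod_h\pi(a_h|s_h)$. Regret is defined as before, with $\Pi_C=\{\pi:\pi(\tau)\le C\pi_0(\tau)\text{ for all }\tau\}$.

\textbf{Estimate.} Let $\omega_t(M)$ be proportional to the likelihood of all transitions and labels before round $t$. Treat the label as a last observation $o_{H+1}=y$ of the first trajectory. Under $M$, its kernel is Bernoulli with mean $\E[P_M(\tau,\tau')]$, where $\tau'$ is generated by $\pi_t$ in $M$. The estimated kernels are
\begin{equation}\label{eq:kernel}
\hat p_t(o_{h+1}|s_h,a_h)=\frac{\sum_M\omega_t(M)\prod_{j\le h}p_M(o_{j+1}|s_j,a_j)}{\sum_M\omega_t(M)\prod_{j<h}p_M(o_{j+1}|s_j,a_j)},\qquad h\le H,
\end{equation}
and are arbitrary where the denominator vanishes.

\textbf{Greedy step.} We maximize the estimated expectation of $y-\gamma^{-1}\log(\pi(\tau)/\pi_t(\tau))$. The maximizer $\tilde\pi_{t+1}$ is given by the soft Bellman equations, with $V(s_{H+1})=y$:
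\begin{equation}\label{eq:soft}
\begin{gathered}
W(s_h,a_h)=\E_{\hat p_t}[V(s_{h+1})\mid s_h,a_h],\qquad
V(s_h)=\gamma^{-1}\log\sum\nolimits_a\pi_t(a|s_h)e^{\gamma W(s_h,a)},\\
\tilde\pi_{t+1}(a|s_h)=\pi_t(a|s_h)\,e^{\gamma(W(s_h,a)-V(s_h))}.
\end{gathered}
\end{equation}

\begin{algorithm}[h]
\caption{Greedy Self-Play with a Mixed Reference}\label{alg:mix}
\begin{algorithmic}[1]
\State \textbf{Input:} step size $\gamma$, base policy $\pi_0$, class $\cP$. Set $\pi_1=\pi_0$ and $\alpha=1/(T+1)$.
\For{$t=1,\dots,T$}
\State Draw two trajectories from $\pi_t$ and observe the label.
\State Compute the greedy policy $\tilde\pi_{t+1}$ from \eqref{eq:kernel} and \eqref{eq:soft}.
\State Set $\pi_{t+1}(\tau)=(1-\alpha)\tilde\pi_{t+1}(\tau)+\alpha\pi_0(\tau)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The mixture in Step 5 tosses one coin per trajectory. Conditioning on the history turns it into an ordinary policy, which is the reference for the next step. With $H=1$ and $\alpha=0$, we recover Algorithm~\ref{alg:greedy}.

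\subsection{Theoretical Analysis}

\begin{theorem}[General Preference Model, Any Number of Turns]\label{thm:mix}
Let $B=\min\{H,4\log(CT^2)\}$ and $0<\gamma\le1/(3B)$. Under Assumption~\ref{ass:real}, Algorithm~\ref{alg:mix} satisfies
\[
\E\,\Reg_C(T)\le\frac{\log(eC)}{\gamma}+64\gamma B^2CTL+64 .
\]
In particular, $\gamma=\frac1{8B}\sqrt{\log(eC)/(CTL)}$ gives
\[
\E\,\Reg_C(T)\le16B\sqrt{CTL\log(eC)}+64=\widetilde O\big(\sqrt{CT\log(eN)}\big).
\]
\end{theorem}

Theorem~\ref{thm:sti}(i) extends to every $H$ by adding turns that have no effect. The bound is therefore optimal up to logarithms. At a given coverage level, multi-turn learning with cyclic preferences and unknown dynamics is no harder than single-turn learning under the BT model.

The improvement does not come from the extra base samples, of which there are fewer than two in expectation. Suppose that the same coin were used only for sampling and the reference were left unchanged. With probability at least $e^{-2}$ it would never select $\pi_0$, and the failure in Theorem~\ref{thm:cycle} would persist. Inside the reference, the added mass accumulates. Heuristically, a response with estimated deficit $\Delta$ settles near mass $\alpha\pi_0(a)/(\gamma\Delta)$, which is the inverse-gap weighting of \citet{abe}.

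\begin{proof}[Proof sketch]
We track the expectation of $\log(\pi_t(\tau)+\lambda\pi_0(\tau))$ along the competitor's true trajectories, where $\lambda$ is used only in the analysis. The greedy step raises it by about $\gamma$ times the instantaneous regret, less an estimation error. Mixing raises it further on the trajectories that $\pi_t$ undersamples, and this gain pays for the distribution shift in the error. The error is a sum over $H$ turns. Under the estimated model, however, it is a transform of a bounded supermartingale, so its tails do not depend on $H$. The shift $\lambda\pi_0$ keeps the change of measure to the true model bounded. Appendix~\ref{app:mix} gives the complete proof.
\end{proof}

\section{Related Works}

\textbf{Learning without explicit exploration.} \citet{wu}, \citet{wang} and \citet{lee} analyze greedy policies for a regularized objective, relying on bounded likelihood ratios or on feature coverage. \citet{xpo} show that on-policy sampling with a fixed reference can fail under the BT model. \citet{attias} prove that exponential weights on plug-in estimates is near-optimal for stochastic contextual bandits with finitely many actions and reward feedback. Theorem~\ref{thm:sti}(ii) is a preference counterpart of their result, although they need only an offline regression oracle. \citet{huang} show that reference resets preserve coverage in reward maximization. Theorems~\ref{thm:cycle} and~\ref{thm:sst} show where these conclusions stop holding for preferences.

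\textbf{RLHF with the general preference model.} \citet{ye}, \citet{nayak} and \citet{nan} obtain guarantees through explicit exploration, with bounds that depend on a linear or eluder-type dimension. The lower bound of \citet{nan} is the closest precedent for Theorem~\ref{thm:cycle}. It concerns one method at a given regularization strength, whereas ours covers all preset schedules and every cycle. That self-play forgets old strategies in cyclic games is a familiar observation \citep{balduzzi}. Mirror descent for multi-turn preferences is due to \citet{shani}.

\textbf{Contextual and dueling bandits.} \citet{saha} obtain square-root regret for single-turn contextual dueling bandits with an online regression oracle. Their method solves a game in each round, and its regret grows with the number of responses. Competing with bounded-density policies follows \citet{smooth} and \citet{zhu}, who study reward feedback. Step 5 of Algorithm~\ref{alg:mix} is the fixed-share update of \citet{herbster}, introduced for tracking a changing expert. Paying for distribution shift with a negative regret term goes back at least to \citet{corral}, and Hellinger changes of measure are used as in \citet{foster}. Our contribution here is to show that fixed share alone supplies enough exploration, uniformly in the horizon.

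\section{Conclusion}

Greedy self-play needs about $\varepsilon^{-2}$, $\varepsilon^{-3}$ or $e^{\Theta(1/\varepsilon)}$ comparisons to compete with covered policies, according to whether preferences are metric, transitive or cyclic. The slower rates arise because greedy rules can drop a response before its rival appears. An arithmetic mixture in the reference prevents this and attains the minimax rate up to logarithms, for any number of turns.

\appendix

\section{Discussions}

\subsection{Limitations and Future Directions}
\begin{itemize}
\item Regret is measured in win rate against the best fixed covered policy. We do not improve the logarithmic bounds for a fixed regularized objective, and Theorem~\ref{thm:mix} does not cover the last iterate.
\item The lower bounds concern self-play with preset weights. They do not apply when the second response is always drawn from $\pi_0$ at no cost, as in \citet{wu}.
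\item The guarantees are statistical: policy updates and likelihood averaging are assumed exact. The proofs in Appendix~\ref{app:upper} use the estimator only through $\sum_t\epsilon_t$, so they apply to any estimator for which that sum is controlled. Theorem~\ref{thm:sst}(i) is proved for likelihood averaging only.
\item Multi-turn coverage is defined on whole trajectories. For a given competitor, $C$ can itself grow with $H$.
\end{itemize}

\subsection{Comparison to Related Works}
Every $\pi\in\Pi_C$ has $\kl(\pi\|\pi_0)\le\log C$. A regularized regret bound $R$ therefore gives $R+T\log C/\eta$ in our measure, for the first response. Optimizing $\eta$ gives the first two rows below.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Algorithm & Preferences & Second response & Regret\\
\midrule
Greedy Nash \citep{wu,wang} & general & base policy & $O(T/\log T)$\\
Bonus explorer \citep{nan} & general & explorer & $\widetilde O(\sqrt{dT\log N})$\\
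\midrule
Best greedy rule (Theorem~\ref{thm:cycle}) & general & on-policy & $\Theta(T/\log T)$\\
Best greedy rule (Theorem~\ref{thm:sst}) & transitive & on-policy & $\widetilde\Theta(T^{2/3})$\\
Best greedy rule (Theorem~\ref{thm:sti}) & metric & on-policy & $\widetilde\Theta(\sqrt{CT\log N})$\\
Mixed reference (Theorem~\ref{thm:mix}) & general, any $H$ & on-policy & $\widetilde\Theta(\sqrt{CT\log N})$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
For (i), $\hat P_s(a,\nu)$ equals $\rho_sv(a)$ plus a term that does not depend on $a$. For (ii), put $\zeta_0=2\log T/q_1$ and $\pi_0\propto(1,1,T^{-2}e^{-\zeta_0q_2})$. Then
\[
\pi^\zeta(1)/\pi^\zeta(2)=e^{-\zeta q_1},\qquad \pi^\zeta(3)/\pi^\zeta(2)=T^{-2}e^{(\zeta-\zeta_0)q_2}.
\]
Hence $\pi^\zeta(1)\le T^{-2}$ for $\zeta\ge\zeta_0$, and $\pi^\zeta(3)\le T^{-2}$ for $\zeta\le\zeta_0$. For $\zeta\ge\zeta_0+4\log T/q_2$, we also have $\pi^\zeta(2)\le T^{-2}$.
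\end{proof}

\begin{lemma}\label{lem:small}
Let $\eta\ge2$, and suppose that a greedy rule has $\eta_t\le\eta$ in $n$ rounds. Take one prompt, two responses with margin $1/\eta$, uniform $\pi_0$ and $\cP=\{P^*\}$. Then $\Reg_2(T)\ge n/(4\eta)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:curve}(i), the worse response has probability $1/(1+e^{\eta_t/\eta})\ge1/4$ in those rounds. The regret against the better response is nonnegative in every round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}(i)]
Restrict $Q/5$ to a cycle, and write its margins as $A^*(2,1)=q_1$, $A^*(3,2)=q_2$ and $A^*(1,3)=q_3$, all in $(0,1/10]$. Let $q=\min_iq_i$ and $\eta=6\log T/q$.

If $\eta_t\le\eta$ in at least $qT/2$ rounds, Lemma~\ref{lem:small} gives regret at least $q^2T/(48\log T)$. Its instance is a $Q$-instance because $1/\eta\le q_1$.

Otherwise, use the cycle, with $v$ and $\pi_0$ from Lemma~\ref{lem:curve}(ii). The second model agrees with $A^*$ except on the pair $\{1,3\}$, where $A'(3,1)=2(q_1+q_2)+q_3\le1/2$. Until that pair is compared, the two likelihoods are equal. So $\hat A_t(a,b)=v(a)-v(b)$ and $\pi_t=\pi^{\eta_t}$. The first comparison of $\{1,3\}$ thus occurs in any given round with probability at most $2T^{-2}$. With probability at least $1-2/T$, it never occurs.

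On that event, compete with response $1$, which lies in $\Pi_3$. We have $A^*(1,\pi_t)\ge q-T^{-2}$ when $\eta_t>\eta$, and $A^*(1,\pi_t)\ge-1/10$ always. The regret is at least
\[
(1-q/2)qT-1-qT/20\ \ge\ 0.9\,qT-1. \qedhere
\]
\end{proof}

The same proof applies to maximum likelihood estimation if the second model is $v(a)-v(b)$ itself and ties are broken in its favor.

\begin{proof}[Proof of Theorem~\ref{thm:sst}(i)]
Let $\eta=T^{1/3}(\log T)^{2/3}$. If $\eta_t\le\eta$ in at least half the rounds, Lemma~\ref{lem:small} gives regret at least $T/(8\eta)$, as required. Suppose not. Set $\delta=18\log T/\eta$ and $p=1/(100T\delta^2)$. For large $T$, we have $\delta\le1/8$ and $p\le1$.

There are two prompts. At one, all margins of all models vanish. The other, $z$, has probability $p$. At $z$, the model indexed by $(i,j)\in\{0,1\}\times\{-1,1\}$ has
\[
A(2,1)=A(3,2)=i\delta,\qquad A(3,1)=2i\delta+j/4 .
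\]
The true model is $(0,-1)$. It is $1$-transitive for the order $1\succ2\succ3$. Take $\pi_0$ from Lemma~\ref{lem:curve}(ii), with $v=(0,\delta,2\delta)$.

Let $\Lambda_t$ be the likelihood ratio of $i=1$ to $i=0$, computed from the comparisons of $\{1,2\}$ and $\{2,3\}$ at $z$ in the first $t$ rounds. Each such comparison multiplies it by $1\pm2\delta$ with equal probabilities. So $\Lambda_t$ is a martingale with mean one, and $\E\Lambda_T^2\le(1+4p\delta^2)^T\le e^{1/25}$. Doob's maximal inequality gives
\[
\Pr\big(\min\nolimits_t\Lambda_t\le1/2\big)\le4(e^{1/25}-1)<1/5 .
\]

Until $\{1,3\}$ is compared at $z$, the likelihood does not depend on $j$. Hence $\hat A_t(a,b)=\rho_t(v(a)-v(b))$ at $z$, where $\rho_t=\Lambda_{t-1}/(1+\Lambda_{t-1})$. By Lemma~\ref{lem:curve}, that pair is ever compared at $z$ with probability at most $2/T$. So with probability at least $1/2$, it is never compared and $\rho_t\ge1/3$ for all $t$.

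On this event, $\eta_t>\eta$ implies $\zeta_t\ge\eta/3=6\log T/\delta$, and thus $\pi_t(3|z)\ge1/2$. The regret against response $1$ in round $t$ is $p\,\pi_t(3|z)/4\ge0$. The total is at least $pT/16$, which is a constant multiple of $(T/\log T)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sti}(i)]
We adapt the construction of \citet{agarwal}. Take $m$ equally likely prompts, $C$ responses and uniform $\pi_0$. At prompt $x$, one response $j_x$ beats the others by the margin $\Delta=\sqrt{mC/T}/8$, and the others tie. This gives $C^m\le N$ BT models. Draw the true one uniformly.

Fix $x$ and the indices at the other prompts. Let $\mathbb P_j$ be the law of the run when $j_x=j$, and let $\mathbb P_0$ be its law when all responses tie at $x$. A comparison involving $j$ at $x$ contributes at most $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ to $\kl(\mathbb P_0\|\mathbb P_j)$. Hence
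\[
\frac1C\sum\nolimits_j\kl(\mathbb P_0\|\mathbb P_j)\le\frac{8\Delta^2T}{mC}=\frac18 .
\]
Let $\bar\pi=T^{-1}\sum_t\pi_t$. Pinsker's and Jensen's inequalities give $C^{-1}\sum_j\E_j\bar\pi(j|x)\le1/C+1/4\le3/4$. The policy $x\mapsto j_x$ is in $\Pi_C$, and the average regret against it is at least $\Delta T/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Let $c_1\ge2$ be a large constant. If $\gamma T\le c_1\log T$, apply Lemma~\ref{lem:small} with $\eta=c_1\log T$. Otherwise, take one prompt and $\pi_0\propto(1,1,6,T^{-6})$. Set $A^*(i+1,i)=1/4$ for $i=1,2,3$, and let all other pairs tie. The second model differs only in having $A'(4,2)=1/2$.

Write $p_i=\pi_t(i)$. Until $\{2,4\}$ is compared, the policies are deterministic and
\[
g:=\hat A_t(\cdot,\pi_t)=\tfrac14\,(-p_2,\ p_1-p_3-p_4,\ p_2-p_4,\ p_2+p_3).
\]
Initially $p_3+p_4\ge3/4$. While this holds, $g_1,g_2\le0$, and the conditional mean of $g$ on $\{3,4\}$ is $p_2/4\ge0$. By Jensen's inequality, $p_3+p_4$ never decreases. It follows that $g_2-g_1\le-1/8$ and $g_4-g_3\in[3/16,1/4]$.

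With $k=\gamma(t-1)/4$, we get $p_2\le e^{-k/2}$ and $p_4\le T^{-6}e^k$, so $p_2p_4\le T^{-2}$. With probability at least $1-2/T$, the pair $\{2,4\}$ is therefore never compared. The ratio $r=p_4/p_3$ grows by a factor of at least $e^{3\gamma/16}$ per round. Using $p_3p_4\le\min\{r,1/r\}$ and $p_3\le\min\{1,1/r\}$, we obtain
\[
\sum\nolimits_t(p_2+p_3p_4)=O(1/\gamma),\qquad\sum\nolimits_tp_3=O(\log T/\gamma).
\]
Also $\E_{\pi_t}g=0$, so $\log\E_{\pi_t}e^{\gamma g}\le\gamma^2\E_{\pi_t}g^2\le2\gamma(p_2+p_3p_4)$. Thus $\log p_1$ decreases by at most $3\gamma(p_2+p_3p_4)$ per round, and $p_1$ stays above an absolute constant $c_0>0$. Response $2$ lies in $\Pi_9$, and the regret against it is
\[
\tfrac14\sum\nolimits_t(p_1-p_3)\ge c_0T/4-O(\log T/\gamma).
\]
This is linear in $T$ when $c_1$ is large enough.
\end{proof}

\section{Proofs of the Upper Bounds for Greedy Self-Play}\label{app:upper}

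Fix a run and a prompt, and let $g_t=\hat A_t(\cdot,\pi_t)\in[-1/2,1/2]$. By antisymmetry, $\E_{\pi_t}g_t=0$. Jensen's inequality and Hoeffding's lemma give
\begin{equation}\label{eq:update}
\pi_{t+1}=\pi_te^{\gamma g_t}/z_t,\qquad1\le z_t\le e^{\gamma^2/8}.
\end{equation}
The bounds below hold on every run for all competitors at once. We can thus maximize over $\Pi_C$ before taking expectations.

\subsection{General Preference Model}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}(ii)]
Let $\pi\in\Pi_C$. By \eqref{eq:update},
\[
\gamma\sum\nolimits_t\E_\pi g_t-\gamma^2T/8\le\E_\pi\log(\pi_{T+1}/\pi_0)\le\kl(\pi\|\pi_0)\le\log C .
\]
As in \citet{wu}, we use a bounded likelihood ratio: $\pi\le Ce^{\gamma T}\pi_t=C\sqrt T\pi_t$. It gives $|A^*(\pi,\pi_t)-\E_\pi g_t|\le(C\sqrt T\epsilon_t)^{1/2}$. Sum over $t$, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:est}.
\end{proof}

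\subsection{Transitive and Metric Preferences}

\begin{proof}[Proof of Theorems~\ref{thm:sst}(ii) and~\ref{thm:sti}(ii)]
Fix a response $a$. Let $U_a=\{c:c\succeq a\}$, $p_t=\pi_t(U_a)$ and $p=p_1$. Define $\phi(b)=S(a,b)$ for $b\notin U_a$, and $\phi=0$ on $U_a$. Then $\phi_t:=\E_{\pi_t}\phi$ lies in $[0,1/2]$ and satisfies $A^*(a,\pi_t)\le\phi_t$. Put $G=1+2\sum_t\epsilon_t$. By Lemma~\ref{lem:est}, $\E\,\E_xG\le L$.

\emph{Step 1: the mass of $U_a$.} Let $\nu$ be $\pi_t$ conditioned on $U_a$. In $A^*(\nu,\pi_t)$, the pairs inside $U_a$ cancel. For $c\in U_a$ and $b\notin U_a$, we have $A^*(c,b)\ge S(c,b)/\kappa\ge\phi(b)/\kappa$. Therefore $A^*(\nu,\pi_t)\ge\phi_t/\kappa$. Since $\nu\le\pi_t/p_t$, Jensen's inequality and \eqref{eq:update} give
\[
\log\frac{p_{t+1}}{p_t}\ge\gamma\E_\nu g_t-\frac{\gamma^2}8\ge\frac{\gamma\phi_t}\kappa-\gamma\sqrt{\frac{\epsilon_t}{p_t}}-\frac{\gamma^2}8 .
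\]
Say that $U_a$ \emph{collapses} if $p_{t+1}<p/e$ for some $t\le T$. Let $\sigma$ be the first such $t$, or $T$ if there is none. For $t\le\sigma$ we have $p_t\ge p/e$, so
\[
\gamma\sum_{t\le\sigma}\sqrt{\epsilon_t/p_t}\le\gamma\sqrt{\frac{e\sigma}p\sum\nolimits_t\epsilon_t}\le\frac12+\frac{e\gamma^2\sigma}{2p}\sum\nolimits_t\epsilon_t .
\]
Summing the previous inequality up to $\sigma$ yields
\begin{equation}\label{eq:stop}
\frac\gamma\kappa\sum_{t\le\sigma}\phi_t\le\log\frac{p_{\sigma+1}}p+\frac12+\frac{\gamma^2\sigma G}p .
\end{equation}

\emph{Step 2: the transitive case.} Suppose that $\gamma^2TG/p\le1/2$. A collapse would make the right side of \eqref{eq:stop} negative. So there is none, and $\sum_t\phi_t\le\kappa\log(e/p)/\gamma$. In the remaining case, use $\sum_t\phi_t\le T/2$. Either way,
\begin{equation}\label{eq:point}
\sum_{t\le T}\phi_t\le\frac{\kappa\log(e/p)}\gamma+T\min\{1,\beta G/p\}
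\end{equation}
holds with $\beta=\gamma^2T$.

\emph{Step 3: the metric case.} We show that \eqref{eq:point} holds with $\beta=2\kappa\gamma$. For $c\succeq b$,
\[
0\le\phi(b)-\phi(c)\le S(c,b)\le\kappa A^*(c,b).
\]
Indeed, if $a\succeq c$, this follows from the two inequalities on $S$. If $c\succeq a\succeq b$, the difference is $S(a,b)\le S(c,b)$. If $b\succeq a$, it is zero.

Let $\varsigma^2$ be the variance of $\phi$ under $\pi_t$. By antisymmetry,
\[
\E_{b\sim\pi_t}[(\phi(b)-\phi_t)A^*(b,\pi_t)]=\tfrac12\E_{b,c\sim\pi_t}[(\phi(b)-\phi(c))A^*(b,c)]\le-\varsigma^2/\kappa .
\]
Using $|e^{\gamma g_t}-1-\gamma g_t|\le\gamma^2$ and the Cauchy--Schwarz inequality, we get
\[
z_t(\phi_{t+1}-\phi_t)=\E_{\pi_t}[(\phi-\phi_t)e^{\gamma g_t}]\le\gamma\Big(-\frac{\varsigma^2}\kappa+\varsigma(\sqrt{\epsilon_t}+\gamma)\Big)\le\frac{\kappa\gamma}2(\epsilon_t+\gamma^2).
\]
Since $z_t\ge1$ and $\gamma^2T\le1$, it follows that $\phi_t\le\phi_s+\kappa\gamma G$ whenever $s\le t\le T$.

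Without a collapse, \eqref{eq:stop} gives $\sum_t\phi_t\le\kappa\log(e/p)/\gamma+\kappa\gamma TG/p$. With one, it gives $\sum_{t\le\sigma}\phi_t\le\kappa\gamma\sigma G/p$. Then some $s\le\sigma$ has $\phi_s\le\kappa\gamma G/p$, and so $\phi_t\le2\kappa\gamma G/p$ for all $t>\sigma$. Together with $\sum_t\phi_t\le T$, this proves \eqref{eq:point}.

\emph{Step 4: averaging.} Draw $a$ from $\pi\in\Pi_C$. Then $p\ge\pi(U_a)/C$. The sets $U_a$ are nested and contain $a$, so $\Pr(\pi(U_a)\le u)\le u$ for all $u\in[0,1]$. The right side of \eqref{eq:point} decreases in $p$. Its mean is therefore at most
\[
\int_0^1\Big(\frac{\kappa\log(eC/u)}\gamma+T\min\{1,\beta GC/u\}\Big)du\le\frac{\kappa\log(e^2C)}\gamma+1+\beta TCG\log T ,
\]
where the second term was split at $u=1/T$. Taking expectations proves both bounds.

For the tuned rate in Theorem~\ref{thm:sst}, take $\gamma=(\kappa/(CLT^2))^{1/3}$. If this violates $\gamma^2T\le1$, the claimed rate exceeds $T$ and holds trivially.
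\end{proof}

\section{Proofs for the Mixed Reference}\label{app:mix}

Fix a run, a prompt $x$, a round $t$ and $\pi\in\Pi_C$. Let $\E^*_\pi$ be the expectation over $(\tau,y)$ when $\pi$ plays against $\pi_t$ in $M^*$. Let $\hE_\pi$ be the expectation under $\pi$ and the kernels \eqref{eq:kernel}. The product of these kernels telescopes, so $\hE_\pi$ is the $\omega_t$-average of the corresponding expectations in the models $M$. When the first policy is $\pi_t$, we write $\E^*$ and $\hE$. Let $K_t$ be the KL divergence from the law behind $\E^*$ to the law behind $\hE$.

The functions $V$ and $W$ in \eqref{eq:soft} take values in $[0,1]$. Define
\[
Z=\sum\nolimits_{h\le H}\big(V(s_{h+1})-W(s_h,a_h)\big).
\]
Then $|Z|\le H$, and $\hE_{\pi'}Z=0$ for every policy $\pi'$. Telescoping \eqref{eq:soft} gives
\begin{equation}\label{eq:ratio}
\tilde\pi_{t+1}(\tau)=\pi_t(\tau)\,e^{\gamma(y-V(x)-Z)} .
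\end{equation}
In every model, $\pi_t$ beats itself with probability $1/2$, so $\hE y=1/2$. By \eqref{eq:ratio}, Lemma~\ref{lem:change}(ii) and Hoeffding's lemma,
\begin{equation}\label{eq:value}
V(x)=\hE_{\tilde\pi_{t+1}}\Big[y-\frac1\gamma\log\frac{\tilde\pi_{t+1}(\tau)}{\pi_t(\tau)}\Big]\le\frac1\gamma\log\hE e^{\gamma y}\le\frac12+\frac\gamma8 .
\end{equation}

The next lemma removes the horizon. Its proof uses the special-function method of \citet{burk}.

\begin{lemma}\label{lem:tail}
$\hE e^{|Z|/4}\le4$.
\end{lemma}

\begin{proof}
Let $k=\pm1/4$ and $\psi(v)=2-(1-v)^2$. On $[0,1]$, $\psi$ is concave and increasing, with values in $[1,2]$. Since $\E_{a\sim\pi_t}W(s_h,a)\le V(s_h)$, we have $\E_{a\sim\pi_t}\psi(W(s_h,a))\le\psi(V(s_h))$.

Now condition on $(s_h,a_h)$, and write $W=W(s_h,a_h)$ and $D=V(s_{h+1})-W$. Then $\hE D=0$, $|D|\le1$ and $\psi(W+D)=\psi(W)+2(1-W)D-D^2$. We have $e^{kD}\le1+kD+D^2/16$ and $|D(e^{kD}-1)|\le e^{1/4}D^2/4$. Therefore
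\[
\hE[e^{kD}\psi(W+D)]\le\psi(W)+\Big(\frac18+\frac{e^{1/4}}2-e^{-1/4}\Big)\hE D^2\le\psi(W),
\]
because $1/8+e^{1/4}/2<0.77<e^{-1/4}$. Applying the two inequalities alternately, from turn $H$ back to turn $1$, gives $\hE e^{kZ}\le\hE[e^{kZ}\psi(y)]\le\psi(V(x))\le2$. Add the bounds for the two signs of $k$.
\end{proof}

Define $\lambda>0$ by $1+\alpha/\lambda=e^{3\gamma B}$. Since $3\gamma B\le1$,
\begin{equation}\label{eq:lambda}
1/\lambda\le6\gamma B/\alpha\le2/\alpha .
\end{equation}
Let
\[
\theta(\tau)=\frac{\pi_t(\tau)}{\pi_t(\tau)+\lambda\pi_0(\tau)},\qquad u=\E^*_\pi[1-\theta].
\]
The number $u$ measures how much of the competitor's mass lies on trajectories that $\pi_t$ undersamples.

\begin{lemma}\label{lem:transfer}
$\E^*_\pi[\theta Z]\le2Bu+64\gamma B^2CTK_t+64/T$.
\end{lemma}

\begin{proof}
Let $\rho=\pi(\tau)/\pi_t(\tau)$. From $\pi\le C\pi_0$ and $\pi_t\ge\alpha\pi_0$, we get
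\begin{equation}\label{eq:rho}
\rho\le C/\alpha,\qquad\rho\theta\le C(1-\theta)/\lambda .
\end{equation}
Let $\bar Z$ be $Z$ clipped to $[-B,B]$. Put $R=(|Z|-B)_+$ and $\xi=\hE e^{R/4}-1$, so that $\hE R\le4\xi$. If $B=H$, then $\xi=0$. Otherwise, Lemma~\ref{lem:tail} gives $\xi\le4e^{-B/4}=4/(CT^2)$.

Set $F=\rho\theta(\bar Z+B)$, which lies in $[0,2B\rho\theta]$. Since $Z\le\bar Z+R$,
\begin{equation}\label{eq:split}
\E^*_\pi[\theta Z]\le Bu+(\hE F-B)+(\E^*F-\hE F)+\E^*[\rho\theta R].
\end{equation}
We bound the last three terms in order. As $\theta\le1$, $0\le\bar Z+B\le Z+R+B$ and $\hE_\pi Z=0$,
\[
\hE F-B\le\hE_\pi R\le4C\xi/\alpha .
\]
By \eqref{eq:rho}, $\E^*F^2\le4B^2(C/\lambda)\E^*[\rho(1-\theta)]=4B^2Cu/\lambda$. Lemma~\ref{lem:change}(i) then gives
\[
\E^*F-\hE F\le4B\sqrt{CuK_t/\lambda}\le Bu+4BCK_t/\lambda .
\]
By \eqref{eq:rho} and Lemma~\ref{lem:change}(ii) applied to $R/4$,
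\[
\E^*[\rho\theta R]\le(C/\lambda)\E^*R\le4C(K_t+\xi)/\lambda .
\]
Substitute these bounds in \eqref{eq:split}, and use $B\ge1$ and \eqref{eq:lambda}:
\[
\E^*_\pi[\theta Z]\le2Bu+48\gamma B^2CK_t/\alpha+12C\xi/\alpha .
\]
The claim follows from $1/\alpha=T+1\le4T/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Define
\[
\Phi_t=\E^*_\pi\log\frac{\pi_t(\tau)+\lambda\pi_0(\tau)}{(1+\lambda)\pi_0(\tau)} .
\]
The law of $\tau$ in this expectation does not depend on $t$, and $\Phi_1=0$. The mixture $(\pi_{T+1}+\lambda\pi_0)/(1+\lambda)$ is a policy. Nonnegativity of the KL divergence therefore gives $\Phi_{T+1}\le\E^*_\pi\log(\pi(\tau)/\pi_0(\tau))\le\log C$.

By Step 5 of the algorithm, $\pi_{t+1}+\lambda\pi_0\ge(1-\alpha)[\tilde\pi_{t+1}+(\alpha+\lambda)\pi_0]$. With \eqref{eq:ratio} and the definition of $\lambda$, this becomes
\[
\frac{\pi_{t+1}+\lambda\pi_0}{\pi_t+\lambda\pi_0}\ge(1-\alpha)\Big[\theta e^{\gamma(y-V(x)-Z)}+(1-\theta)e^{3\gamma B}\Big].
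\]
Take logarithms, and use concavity and $\log(1-\alpha)\ge-1/T$. Since $y-V(x)\le1$,
\begin{align*}
\frac{\Phi_{t+1}-\Phi_t+1/T}\gamma&\ge\E^*_\pi\big[\theta(y-V(x)-Z)\big]+3Bu\\
&\ge\E^*_\pi y-V(x)+(3B-1)u-\E^*_\pi[\theta Z].
\end{align*}
As $3B-1\ge2B$, the gain from mixing cancels the term $2Bu$ in Lemma~\ref{lem:transfer}. With \eqref{eq:value}, we obtain
\[
\E^*_\pi y-\frac12\le\frac{\Phi_{t+1}-\Phi_t+1/T}\gamma+\frac\gamma8+64\gamma B^2CTK_t+\frac{64}T .
\]
The left side is the regret against $\pi$ at prompt $x$ in round $t$. Sum over $t$ and average over $x$. The resulting bound does not depend on $\pi$, so
\[
\Reg_C(T)\le\frac{\log(eC)}\gamma+\frac{\gamma T}8+64\gamma B^2CT\sum\nolimits_t\E_xK_t+64 .
\]
By Lemma~\ref{lem:est}, the sum has expectation at most $\log N$. The term $\gamma T/8$ is absorbed by replacing $\log N$ with $L=1+\log N$. The tuned step size satisfies $\gamma\le1/(3B)$ because $\log(eC)\le C$.
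\end{proof}

\section{Auxiliary Lemmas}

Both lemmas are standard, and proofs are included for completeness.

\begin{lemma}[Likelihood Averaging]\label{lem:est}
For any adaptive sequence of policies, $\E\sum_t\E_xK_t\le\log N$. For $H=1$, also $\E\sum_t\E_x\epsilon_t\le\frac12\log N$.
\end{lemma}

\begin{proof}
Let $\ell_t(M)$ be the likelihood under $M$ of both trajectories and the label in round $t$, given the prompt and the past. Let $\hat\ell_t=\sum_M\omega_t(M)\ell_t(M)$. Telescoping gives
\[
\prod\nolimits_t\hat\ell_t=\frac1{|\cP|}\sum\nolimits_M\prod\nolimits_t\ell_t(M)\ge\frac1N\prod\nolimits_t\ell_t(M^*).
\]
Hence $\sum_t\E\log(\ell_t(M^*)/\hat\ell_t)\le\log N$. Each summand is the expected KL divergence from the true to the predicted law of that round. Discarding the second trajectory cannot increase this divergence, which proves the first claim. For $H=1$, the divergence is the average of $\kl(\mathrm{Ber}(P^*)\|\mathrm{Ber}(\hat P_t))$ over the two responses. By Pinsker's inequality, it is at least $2\epsilon_t$.
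\end{proof}

\begin{lemma}[Change of Measure]\label{lem:change}
Let $p,q$ be distributions on a finite set.
(i) If $F\ge0$, then $\E_pF-\E_qF\le2\sqrt{\E_pF^2\cdot\kl(p\|q)}$.
(ii) For every $F$, $\E_pF\le\kl(p\|q)+\log\E_qe^F$.
\end{lemma}

\begin{proof}
For (i), multiply $p-q\le2\sqrt p(\sqrt p-\sqrt q)$ by $F$, sum, and apply the Cauchy--Schwarz inequality. Then use $\sum(\sqrt p-\sqrt q)^2\le\kl(p\|q)$, which follows from $-\log z\ge1-z$ at $z=\sqrt{q/p}$. For (ii), apply Jensen's inequality to $\E_p\log(qe^F/p)$.
\end{proof}

\end{document}
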